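# Deterministic $O(n\log^3 n)$ Separation of Simple Domino-Parity Inequalities at Planar Points of the Subtour Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch-and-cut algorithms for the Symmetric Traveling Salesman Problem depend on fast routines for finding violated inequalities. Letchford and Pearson showed that the *simple domino-parity* inequalities can be separated in $O(n^2\log n)$ time when the given point lies in the subtour polytope and has planar support.

Under the same assumptions, we reduce the time to $O(n\log^3 n)$. The algorithm is deterministic, its operation count does not depend on the precision of the data, and it returns a most violated inequality, with the dominoes in implicit form. We also disprove their conjecture that such a point violates a simple domino-parity inequality only if it violates a *simple comb* inequality.

**Keywords:** traveling salesman problem, planar graphs, cutting planes, Monge matrices.

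## 1 Introduction

An instance of the *Symmetric Traveling Salesman Problem* (STSP) consists of a complete graph $(V,E)$ on $n$ vertices with edge costs, and asks for a cheapest Hamiltonian circuit. In the formulation of Dantzig, Fulkerson & Johnson [7], the tours are the vectors $x\in\{0,1\}^E$ with

$$x(\delta(\{i\}))=2\qquad (i\in V),\tag{1}$$

$$x(\delta(S))\ge 2\qquad(\emptyset\ne S\subsetneq V).\tag{2}$$

Here $\delta(S)$ is the set of edges leaving $S$, and $x(F)=\sum_{e\in F}x_e$. The non-negative solutions of the *degree equations* (1) and the *subtour elimination constraints* (SECs) (2) form the *subtour polytope*.

Branch-and-cut strengthens this relaxation with further valid inequalities. Each class of inequalities requires a *separation algorithm*, which finds a member violated by a given point $x$ or reports that there is none. For the classes considered here, which are defined in Section 2, the following is known in general.

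- The 2-matching inequalities can be separated by a minimum odd cut computation (Padberg & Rao [23]).
- The simple domino-parity (DP) inequalities can be separated in polynomial time (Letchford & Lodi [20]). Fleischer, Letchford & Lodi [10] obtained the bound $O(n^2m^2\log(n^2/m))$, where $m$ is the number of positive variables.
- A recent preprint of Finet & Drouin-Touchette [9] shows that comb separation is NP-hard.

Call $x$ *planar* if its *support graph* $(V,E^*)$, with $E^*=\{e:x_e>0\}$, is planar. The study of this case began with Fleischer & Tardos [11]. Letchford [19] then separated all DP inequalities at planar points of the subtour polytope in $O(n^3)$ time, and his method has proved effective in computation [4, 6].

For the same points, Letchford & Pearson [21] gave algorithms running in $O(n^{3/2}\log n)$ time for 2-matching inequalities and $O(n^2\log n)$ time for simple DP inequalities. The first bound has since been overtaken. A minimum odd cut can be read off a Gomory–Hu tree, which for a planar graph can be built in $O(n\log^3 n)$ time after a random perturbation of the weights [2, 3]. The SECs themselves can be checked in $O(n\log\log n)$ time [18]. We know of no published improvement on the bound for simple DP inequalities, which is the main theorem of [21].

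This paper contributes:

- a deterministic $O(n\log^3n)$ algorithm that finds a most violated simple DP inequality, with its dominoes in implicit form, at any planar point of the subtour polytope (Theorem 1);
- a planar point of the subtour polytope, with $n=15$, that violates a simple DP inequality but no simple comb inequality (Theorem 2). This refutes Conjecture 1 of [21].

Thus the whole simple DP class can be separated within the time bound quoted above for its 2-matching subclass, and without randomisation. Running times count arithmetic operations and comparisons.

The algorithm of [21] makes a linear number of shortest path computations in each of its two phases, and it can list quadratically many dominoes. We show that $O(n)$ dominoes suffice, and that they can be selected and tested in a constant number of planar batch computations.

Section 2 recalls the inequalities. Section 3 develops the shortest path tools. Section 4 contains the separation algorithm and the counter-example, and Section 5 concludes.

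## 2 Combs and Dominoes

For disjoint vertex sets $A$ and $B$, let $E(A:B)$ be the set of edges between them. A *domino* is a pair $\{A,B\}$ of disjoint non-empty sets with $A\cup B\ne V$. Take a *handle* $H\subseteq V$ and dominoes $\{A_j,B_j\}$ for $j=1,\dots,t$, where $t\ge3$ is odd. Let $F$ be the symmetric difference of $\delta(H)$ and all the sets $E(A_j:B_j)$. The *DP inequality* [19] is

$$x(F)+\sum_{j=1}^t x\big(\delta(A_j\cup B_j)\cup E(A_j:B_j)\big)\ge 3t+1.\tag{3}$$

It is a *comb* inequality [12] if the *teeth* $A_j\cup B_j$ are pairwise disjoint and $H$ meets each tooth in exactly one of its two parts. A DP or comb inequality is *simple* if every domino has a part of size one. A comb whose teeth all have size two gives a *2-matching* inequality.

We write a simple domino as $(i,B)$, where $\{i\}$ is the singleton part, and put $\bar B=V\setminus(B\cup\{i\})$. For $x$ in the subtour polytope, its *weight* is

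$$w(i,B)=x(E(B:\bar B))-1=\tfrac12\big(x(\delta(B))+x(\delta(\bar B))\big)-2\ \ge\ 0 .$$

By (1), the left-hand side of a simple DP inequality equals $3t+\omega$, where

$$\omega=x(F)+\sum_{j=1}^t w(i_j,B_j).\tag{4}$$

The inequality is therefore violated exactly when $\omega<1$, and the violation is $1-\omega$.

## 3 Shortest Paths and Odd Circuits in Planar Graphs

Throughout this section, $K$ is a planar graph of size $N$ with non-negative edge weights. By subdividing edges and adding edges of prohibitively large weight, we may take $K$ to be simple and triangulated.

### 3.1 Batches of shortest path problems

For an edge set $R$, let $\partial R$ be the set of vertices that meet both $R$ and its complement. A matrix $M$ is *Monge* if $M(a,b)+M(a',b')\le M(a,b')+M(a',b)$ whenever $a<a'$ and $b<b'$. This property survives passing to a submatrix and adding constants to rows or columns. A smallest entry of a Monge matrix can be found in time linear in its number of rows and columns [1].

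We use the dense distance graphs of Fakcharoenphol & Rao [8], with the refinements in [15, 16]. For the form below, see Theorems 3 and 4 of [3] and Section 2 of [5]. These results do not require unique shortest paths.

**Proposition 1** *The following can be constructed deterministically in $O(N\log^3N)$ time.*

*(a) A binary tree of edge sets, called pieces, whose root is $E(K)$ and whose leaves are single edges. Each non-leaf piece is the disjoint union of its two children, and $\sum_P|\partial P|^2=O(N\log N)$.*

*(b) For each set $R$ that is a piece or the complement of a piece, a dense distance graph. This is a family of Monge matrices with rows and columns indexed by vertices of $\partial R$, each vertex occurring $O(\log N)$ times. Every entry $M(a,b)$ is at least the distance from $a$ to $b$ in $R$. For every $(a,b)$-path in $R$ that meets $\partial R$ exactly in its ends, some entry $M(a,b)$ is at most the weight of the path.*

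*Dijkstra's algorithm can then be run on any union of dense distance graphs and ordinary edges in $O(k\log^2N)$ time, where $k$ is the sum of the numbers $|\partial R|$ plus the number of ordinary edges.*

For a piece $P$ with children $P_1,P_2$, put $Z(P)=\partial P_1\cup\partial P_2$. Then $\partial P\subseteq Z(P)$ and $\sum_P|Z(P)|^2=O(N\log N)$.

The next lemma applies the query method of [8, 5] to many queries at once; compare also [17].

**Lemma 1** *Let $X_1,\dots,X_q$ be connected subgraphs of $K$, each with at least one edge, such that every vertex lies in $O(1)$ of them. Let $S_j\subseteq V(X_j)$ and $Y_j\subseteq E(X_j)$. In total time $O(N\log^3N)$ one can find, for every $j$ and every vertex of $X_j$, its distance from $S_j$ in $K-Y_j$ and a nearest vertex of $S_j$.*

**Proof.** Let $\mathcal T_j$ be the smallest subtree of the tree of pieces that contains the leaves $E(X_j)$. The edges outside $X_j$ are partitioned into the complement of the top piece of $\mathcal T_j$ and the pieces outside $\mathcal T_j$ whose parents lie in it. If one of these sets $R$ meets a vertex of $X_j$, that vertex belongs to $\partial R$. Hence one Dijkstra call on their dense distance graphs and the edges $E(X_j)\setminus Y_j$ gives the required answers.

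If $P$ is a non-leaf piece of $\mathcal T_j$, one of its children contains some but not all edges of $X_j$. Since $X_j$ is connected, it meets $Z(P)$. So $P$ belongs to $O(|Z(P)|)$ of the subtrees, and it contributes $O(|Z(P)|)$ vertices to each of the corresponding calls. The calls therefore have total size $O(N\log N)$. $\square$

### 3.2 Minimum weight odd circuits

Now let every edge of $K$ be labelled even or odd. A walk is *odd* if it uses an odd number of odd edges. Let $\mu$ be the minimum weight of an odd circuit, with $\mu=\infty$ if there is none. Every odd closed walk has weight at least $\mu$.

We break ties by adding one and the same infinitesimal to the weight of every odd edge. In other words, weights become lexicographically ordered pairs. The perturbed weight of a walk then determines its parity. Let $d(a,b)$ be the perturbed distance and $\pi(a,b)\in\{0,1\}$ its parity. Parities are added modulo 2, and comparisons with $\mu$ refer to unperturbed weights. We will use the following fact twice:

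> $(*)$ Every $(a,b)$-walk of weight less than $\mu/2$ has parity $\pi(a,b)$.

Indeed, the walk and a shortest path together form a closed walk of weight less than $\mu$.

With randomisation, $\mu$ could be computed by [2]. To obtain a deterministic method, we first cover the relevant vertex pairs by sets on which $\pi$ has a simple form. The construction uses the portals of Thorup [24].

**Lemma 2** *Suppose that $0<\mu<\infty$. In $O(N\log^3N)$ time one can find a collection of boxes $(U,U',\varphi)$, where $U,U'$ are vertex sets and $\varphi:U\cup U'\to\{0,1\}$, such that:*

*(i) $\pi(a,b)=\varphi(a)+\varphi(b)$ for all $(a,b)\in U\times U'$;*

*(ii) every pair $(a,b)$ at distance at most $\mu/3$ lies in some $U\times U'$;*

*(iii) every vertex occurs in $O(\log N)$ boxes.*

**Proof.** From a shortest path tree of a connected planar graph, one can find in linear time three shortest paths whose removal leaves components with at most half of the vertices [22, 24]. Apply this recursively, and call the graphs that arise *clusters*. Every vertex lies in $O(\log N)$ clusters.

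Given $\rho>0$, choose *portals* greedily along each removed path, so that they are more than $\rho$ apart and every vertex of the path is within $\rho$ of one. From each portal $p$, grow a shortest path tree of radius $20\rho$ in its cluster, and write $d_p$ for distances in this tree. Each removed path is shortest in its cluster, so a vertex is reached from $O(1)$ of its portals. Each vertex is thus reached $O(\log N)$ times, and the trees take $O(N\log^2N)$ time to build. Any walk lies in the cluster of the first removed path that meets it, and passes within $\rho$ of a portal of that path.

We first estimate $\mu$. By binary search, find the least $\beta$ such that the edges of weight at most $\beta$ contain an odd circuit. Then $\beta\le\mu\le N\beta$. Build the trees for each of the $O(\log N)$ values $\rho=2^j\beta/64\le N\beta$, $j\ge0$. An edge with both ends in the tree of $p$ closes a walk through $p$. Let $\hat\mu\ge\mu$ be the least weight of an odd walk found in this way.

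One of the values tried satisfies $\mu/38\le\rho<\mu/19$. For this value, all vertices of a lightest odd circuit lie within $\rho+\mu/2\le20\rho$ of some portal, and each edge of the circuit closes a walk of weight at most $\mu+2\rho$. The parities of these walks sum to 1, so one of them is odd. Hence $\hat\mu<21\mu/19$.

Now rebuild the trees with $\rho=\hat\mu/30$, so that $27\rho<\mu\le30\rho$. For each portal $p$ and each $j\in\{0,\dots,13\}$, take

$$U=\{a:d_p(a)\le j\rho\},\qquad U'=\{b:d_p(b)\le(13-j)\rho\},$$

and let $\varphi$ be the parity of the tree path from $p$. The walk from $a\in U$ to $b\in U'$ through $p$ has weight at most $13\rho<\mu/2$, so $(*)$ gives (i). If $a$ and $b$ are at distance at most $\mu/3\le10\rho$, some portal has $d_p(a)+d_p(b)\le12\rho$, and $j=\lceil d_p(a)/\rho\rceil$ gives (ii). Property (iii) holds because each vertex lies in $O(\log N)$ trees. $\square$

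The next proof uses the familiar principle that an optimal circuit is composed of shortest paths, as in Horton [13].

**Lemma 3** *A minimum weight odd circuit of $K$, if one exists, can be found deterministically in $O(N\log^3N)$ time.*

**Proof.** The cases $\mu=0$ and $\mu=\infty$ are settled in linear time by two-colouring. Otherwise, subdivide every edge into three equal parts, one of which keeps its label while the other two are even. Apply Proposition 1, with perturbed weights, and Lemma 2. Then do the following for every non-leaf piece $P$ and every $v\in Z(P)$.

1. Compute $d(v,a)$ for all $a\in Z(P)$, using the dense distance graphs of $P_1$, $P_2$ and the complement of $P$.
2. For each matrix $M$ of these three graphs, each box $(U,U',\varphi)$ and each $\sigma\in\{0,1\}$, minimise $d(v,a)+M(a,b)+d(v,b)$ over
   - the rows $a\in U$ with $\pi(v,a)+\varphi(a)=\sigma$, and
   - the columns $b\in U'$ with $\pi(v,b)+\varphi(b)=1-\sigma$.

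Each minimisation is over a Monge matrix. A vertex occurs in $O(\log N)$ matrices and $O(\log N)$ boxes, so the non-empty row and column lists have total length $O(|Z(P)|\log^2N)$. They can be formed by bucketing. Summing over $v$ and $P$ gives the time bound.

By Lemma 2(i), every triple examined has $\pi(v,a)+\pi(a,b)+\pi(b,v)=1$. For the best triple, three shortest paths therefore give an odd closed walk of at most the recorded value, from which we extract an odd circuit. It remains to show that the optimum is recorded.

Let $C$ be an odd circuit of least perturbed weight $c$. No subpath of $C$ has weight exactly $c/2$, because complementary subpaths have different parities. Every subpath of weight less than $c/2$ is a shortest path. Otherwise a shorter path would form, with the subpath or with its complement, an odd closed walk lighter than $C$.

Call a piece *long* if it contains a subpath of $C$ of weight more than $c/2$. The root is long and, owing to the subdivision, no leaf is. Choose a long piece $P$ with no long child. The vertices of $Z(P)$ cut $C$ into *segments*, each contained in $P_1$, in $P_2$ or in the complement of $P$. Each segment has weight less than $c/2$. In the third case this holds because it is edge-disjoint from the long subpath in $P$.

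Take a minimal subset of $Z(P)$ that cuts $C$ into arcs of weight less than $c/2$. It has exactly three vertices, since among four or more arcs two adjacent ones could be merged. Let $v$ be the vertex opposite the lightest of the three arcs. The point of $C$ antipodal to $v$ lies inside that arc, and hence inside a segment $(a,b)$ of weight at most $c/3$.

The vertices $v,a,b$ cut $C$ into three arcs of weight less than $c/2$. These are shortest paths, so $\pi(v,a)+\pi(a,b)+\pi(b,v)=1$. By Lemma 2(ii), some box contains $(a,b)$. By Proposition 1(b), some entry $M(a,b)$ is at most the weight of the segment. Step 2 therefore records a value of at most $c$. $\square$

## 4 Separating the Simple DP Inequalities

Let $x$ be a planar point of the subtour polytope, with $n\ge4$. Add edges of weight zero to make the support graph a simple plane triangulation, and let $D$ be its dual, with the weights $x$. Then $D$ is cubic and 3-connected.

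Cuts of the triangulation correspond to edge sets of $D$ in which all degrees are even. So every circuit of $D$ has weight at least 2. The face $f(i)$ corresponding to $i\in V$ has weight exactly 2. We identify faces with their boundary circuits.

A *chord* of a face $f$ is a pair $st$ of distinct vertices of $f$. Two chords of $f$ *cross* if their four ends are distinct and alternate around $f$. Let $\lambda(s,t)$ be the distance from $s$ to $t$ in the connected graph $D-E(f)$. If either $(s,t)$-arc of $f$ has weight $\ell$, then

$$\lambda(s,t)\ge2-\ell,\tag{5}$$

and in particular $\lambda(s,t)\ge1$. If $a,b,c,e$ occur in this order on $f$, every $(a,c)$-path meets every $(b,e)$-path. Exchanging their tails shows that $W=\lambda$ satisfies the *Kalmanson inequalities* [14]:

$$W(a,c)+W(b,e)\ \ge\ \max\{W(a,b)+W(c,e),\ W(a,e)+W(b,c)\}.\tag{6}$$

Label the edges of $D$ even. Let $D^+$ be obtained by adding every chord $st$ of every face as an odd edge of weight $\lambda(s,t)-1$. The algorithm never builds $D^+$. The following reduction is due to [19, 21], and we include a proof to fix the form of the output.

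**Lemma 4** *A simple DP inequality with $\omega<1$ yields an odd circuit of $D^+$ of weight at most $\omega$. Conversely, an odd circuit of weight $\omega<1$ yields a simple DP inequality violated by $1-\omega$.*

**Proof.** Let $(i,B)$ be a domino of the inequality. In $D$, the set $E(B:\bar B)$ contains no edge of $f(i)$ and has weight in $[1,2)$. Its union with $E(\{i\}:B)$ is a cut, so these two sets have the same odd-degree vertices, all on $f(i)$. Decompose $E(B:\bar B)$ into circuits and paths between these vertices. Circuits weigh at least 2 and the paths at least 1, so there is just one path. Its ends define a chord of weight at most $w(i,B)$.

The $t$ chords and the edges of $F$ in $D$ form a multigraph with even degrees. It has weight at most $\omega$ and contains an odd circuit.

Conversely, take an odd circuit. For each of its chords $ss'$, in a face $f(i)$ say, choose a shortest $(s,s')$-path in $D-E(f(i))$ and one $(s,s')$-arc of $f(i)$. The path divides the outside of $f(i)$ into two regions. Let $B$ be the set of primal vertices in the region bordering the chosen arc. Then $w(i,B)=\lambda(s,s')-1$, and $E(\{i\}:B)$ corresponds to the arc.

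The symmetric difference of the chosen arcs and the even edges of the circuit has even degrees, so it is a cut $\delta(H)$. For this handle, (4) equals the weight of the circuit.

Finally, $t\ne1$. Otherwise the even edges would form an $(s,s')$-path of weight less than $2-\lambda(s,s')\le1$. It would differ from the chosen shortest path, and their union would contain a circuit of weight less than 2. $\square$

Call a chord *light* if $\lambda<3/2$, *medium* if $3/2\le\lambda<11/6$, and *heavy* if $11/6\le\lambda<2$. This refines the light/heavy distinction of [20, 21]. Parts (a) and (c) of the next lemma are versions of results in those papers.

**Lemma 5** *(a) Light chords do not cross.*

*(b) The light chords that cross a given chord with $\lambda<2$ have a common end.*

*(c) Some lightest odd circuit of $D^+$ uses at most one chord of each face.*

**Proof.** If $k\ge3$ vertices are marked on a face, then by (5) the $\lambda$-values of the $k$ cyclically consecutive pairs sum to at least $2k-2$.

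(a) Add the two inequalities in (6) and take $k=4$. This shows that the $\lambda$-values of two crossing chords sum to at least 3.

(b) Suppose that $st$ crosses two light chords $ab$ and $a'b'$ with no common end. By (a), we may take the cyclic order to be $s,a,a',t,b',b$. Two applications of (6) give

$$\begin{aligned}\lambda(s,t)+\lambda(a,b)+\lambda(a',b')&\ge\lambda(s,a)+\lambda(b,t)+\lambda(a',b')\\&\ge\lambda(s,a)+\lambda(a',t)+\lambda(b',b).\end{aligned}$$

By symmetry, the same sum is at least $\lambda(s,b)+\lambda(b',t)+\lambda(a',a)$. Taking $k=6$, the sum is at least 5. But it is less than $2+\frac32+\frac32$. So the light chords crossing $st$ meet pairwise. They join the two sides of $st$, so they contain no triangle and must form a star.

(c) Suppose that a lightest odd circuit uses two chords of $f$. Then $f$ has two edge-disjoint arcs, of total weight $\ell$ say, whose union has the same odd-degree vertices as the two chords, and such that the two $\lambda$-values sum to at least $4-\ell$. For non-crossing chords this is (5). For crossing chords, apply (6) first.

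The two chords therefore weigh at least $2-\ell$, which is the weight of the rest of $f$. Replace them by the rest of $f$. The resulting multigraph has even degrees, and it contains an odd circuit that is no heavier and has fewer chords. $\square$

### 4.1 Phase 1: listing the light and medium chords

A *batch* is a set of chords in which no two chords of the same face cross. Within each face a batch is outerplanar, so it has $O(n)$ chords in all. It can be oriented in linear time so that, in each face, at most two chords leave any vertex.

**Lemma 6** *The values $\min\{\lambda,2\}$ of all chords in a batch can be computed in $O(n\log^3n)$ time.*

**Proof.** Orient the batch as above and add it to $D$, with prohibitive weights. The result is planar. For a face $f$ and a vertex $t$ of $f$, let $X$ consist of the batch chords of $f$ entering $t$, together with the edges of $f$ that meet $t$ or the tail of one of these chords. These subgraphs are connected, and each vertex lies in $O(1)$ of them. Apply Lemma 1 with source $t$, deleting all edges of $X$.

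The distance found for a tail $s$ is at most $\lambda(s,t)$. Suppose that it is less than 2. A path attaining it lies in $D$, and it begins and ends with edges outside $f$. If it used an edge of $f$, it would contain two edge-disjoint paths of $D-E(f)$ joining distinct vertices of $f$. It would then weigh at least 2 by (5). So the distance equals $\lambda(s,t)$. $\square$

Walk around each face from a fixed vertex, and let $y(s)\in[0,2]$ be the weight covered on reaching $s$. A *run* is the set of vertices with a given value of $\lfloor6y(s)\rfloor$. A face has at most 13 runs, and two vertices in one run are joined by an arc of weight less than $1/6$. By (5), they have $\lambda>11/6$.

**Lemma 7** *The light and medium chords form $O(1)$ batches. They can be listed, with their $\lambda$-values, in $O(n\log^3n)$ time.*

**Proof.** Such a chord joins two different runs $A$ and $B$. We treat each of the $O(1)$ pairs of run indices in turn, in all faces simultaneously. If chords $ab$ and $a'b'$ from $A$ to $B$ cross, then (6) gives

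$$\lambda(a,b)+\lambda(a',b')\ge\lambda(a,a')+\lambda(b,b')>11/3 .$$

So the light and medium chords from $A$ to $B$ form a batch.

Order $A$ clockwise and $B$ anticlockwise. Apply Lemma 1 to the faces of $D$, with $B$ as the source set and the edges of the face deleted. Let $a_1<\dots<a_r$ be the vertices of $A$ at distance less than $11/6$ from $B$, and let $b_k$ be the nearest vertex found for $a_k$. Let $b_0$ and $b_{r+1}$ be the first and last vertices of $B$.

Since there are no crossings, $b_1\le\dots\le b_r$, and every chord sought has the form $a_kb$ with $b_{k-1}\le b\le b_{k+1}$. These possibilities are covered by the two batches

$$\{a_kb: b_{k-1}\le b\le b_k\}\qquad\text{and}\qquad\{a_kb: b_k\le b\le b_{k+1}\},$$

which we evaluate by Lemma 6. $\square$

### 4.2 Phase 2: finding the best circuit

Let $L$ be the subgraph of $D^+$ formed by $D$ and the light chords. As observed in [21], it is planar by Lemma 5(a). Lemma 3 therefore finds its lightest odd circuit.

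Any other circuit of weight less than 1 consists of one medium or heavy chord and a path in $L$. There can be quadratically many heavy chords, and the next lemma is what allows us to ignore most of them.

**Lemma 8** *Let $W$ be a symmetric function satisfying (6) on cyclically ordered points $s_0,\dots,s_r$, where $r\ge1$, and put $h_k=W(s_0,s_k)$. The minimum of $W$ over pairs of distinct points is attained in one of these two families:*

*(i) the pairs $s_0s_k$;*

*(ii) the pairs $s_js_k$ with $1\le j<k$ and $h_u>\max\{h_j,h_k\}$ for all $j<u<k$.*

*Each family is non-crossing and can be listed from $h_1,\dots,h_r$ in $O(r)$ time.*

**Proof.** Suppose that no minimiser involves $s_0$, and take a minimiser $s_js_k$, $j<k$, with $k-j$ least. For $j<u<k$, inequality (6) gives

$$h_u+W(s_j,s_k)\ge\max\{h_j+W(s_u,s_k),\ h_k+W(s_j,s_u)\}.$$

Both $W(s_u,s_k)$ and $W(s_j,s_u)$ exceed $W(s_j,s_k)$. Hence $h_u>\max\{h_j,h_k\}$.

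Two pairs of type (ii) with $j<j'<k<k'$ would give both $h_{j'}>h_k$ and $h_k>h_{j'}$, so the family is non-crossing. It is obtained by joining each index to the nearest index on either side whose $h$-value is no larger. This takes two scans with a stack. $\square$

We will need the distance in $L$ between the ends of each selected chord. Adding a batch to $L$ need not leave it planar, but Lemma 5(b) lets us repair this.

**Lemma 9** *Given a batch of chords with $\lambda<2$, one can compute in $O(n\log^3n)$ time the distance in $L$ between the ends of each chord, together with its parity $\pi$.*

**Proof.** Call the given chords *queries*. Draw each face as a convex polygon, with its light chords and queries as straight segments. If a query crosses two or more light chords, its *owner* is their common end. If it crosses exactly one, its owner is the lower-numbered end of that chord.

Along a light chord $ab$, the queries owned by $a$ come before those owned by $b$. To see this, suppose that $q$ crosses $ab$ and another light chord at $a$. Any query crossing $ab$ between $a$ and $q$ separates $a$ from the interior of $q$. It therefore crosses both chords and is owned by $a$. The same holds at $b$. The remaining queries lie in between, cross only $ab$, and all have the same owner.

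Make every crossing point a vertex. On each query $q$ with a crossing, contract the part between its first and last crossings to one vertex $z_q$. Merge the parallel edges that arise from light chords. The resulting graph is planar and has size $O(n)$.

Let $z_q$ have the same owner as $q$, and let each original vertex own itself. Each light chord $ab$ has become a path on which the owner changes exactly once. Give the edge where it changes the weight and odd label of $ab$, and make the other edges of the path even, with weight zero. Give the query edges prohibitive weights. The vertices with a given owner are connected by even edges of weight zero. Contracting these sets and deleting the query edges returns $L$, so perturbed distances are preserved.

The graph can be built without listing the crossings. Represent the light chords of a face as points of a grid. Those crossing $q$ lie in two rectangles, so a range tree returns up to two of them, and hence the owner of $q$, in $O(\log^2n)$ time. The queries owned by $a$ cut off a laminar family of boundary intervals not containing $a$. The nesting forest of this family, attached to $a$, gives the zero-weight edges. The chord $ab$ is attached at the smallest such interval with $b$ in its interior, or at $a$ if there is none. Sorting suffices for these steps.

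Each query is now a path with at most two edges. Orient the batch as before, and for each face and each vertex $t$ let $X$ be the union of the query paths entering $t$. Lemma 1, with source $t$ and no deletions, completes the proof. $\square$

For a face $f$, let $d_f$ denote distance in $L$ after the chords of $f$ are deleted. That graph is planar and has $f$ as a face, so $d_f$ satisfies (6) on $f$. Hence so does $W_f=\lambda+d_f$. Phase 2 runs as follows.

1. Find a lightest odd circuit of $L$, if there is one, and record it.
2. For each face $f$ and each pair of runs $A,B$ of $f$, allowing $A=B$, with $|A\cup B|\ge2$:
   - 2.1. List $A\cup B$ in cyclic order as $s_0,\dots,s_r$, and compute all values $W_f(s_0,s_k)$.
   - 2.2. Declare the chords in the two families of Lemma 8 to be *candidates*.
3. Discard the candidates with $\lambda\ge2$, and make all medium chords candidates as well.
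4. For each candidate $st$, compute the distance from $s$ to $t$ in $L$. If $\pi(s,t)=0$, record the weight of the odd closed walk formed by $st$ and a shortest path.
5. If the least recorded weight is below 1, construct the corresponding walk and output an odd circuit contained in it.

**Lemma 10** *Phase 2 takes $O(n\log^3n)$ time. It outputs a lightest odd circuit of $D^+$ if that circuit has weight less than 1, and outputs nothing otherwise.*

**Proof.** Step 1 is Lemma 3. For each pair of run indices, step 2.1 takes two applications of Lemma 1. The first is in $D$, with $X=f$ and the edges of $f$ deleted. The second is in $L$, with $X$ consisting of $f$ and its light chords, and these chords deleted. In both, each vertex lies in at most three subgraphs. The candidates form $O(1)$ batches, so Lemmas 6 and 9 handle steps 3 and 4. Step 5 needs one ordinary Dijkstra call.

Every recorded value is the weight of an odd closed walk in $D^+$. Let $\omega^*$ be the least weight of an odd circuit in $D^+$, and let $\omega_L$ be the smaller of 1 and the least weight of an odd circuit in $L$. We need only show that $\omega^*$ is recorded when $\omega^*<\omega_L$.

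Choose an optimal circuit as in Lemma 5(c). It has exactly one chord $st$ that is not light, in a face $f$ say. The rest is an even $(s,t)$-path $Q$ in $L$ that uses no chord of $f$. Its weight is $q=\omega^*-(\lambda(s,t)-1)$.

If $st$ is medium, then $q<\omega_L-\frac12\le\omega_L/2$. By $(*)$ we have $\pi(s,t)=0$, and step 4 records a value of at most $\omega^*$.

If $st$ is heavy, then $q<\omega_L-\frac56$. Let $A$ and $B$ be the runs containing $s$ and $t$. Using arcs within these runs, and $Q$ if necessary, any two vertices of $A\cup B$ can be joined in $L$ by an even walk of weight less than

$$q+\tfrac13<\omega_L-\tfrac12\le\omega_L/2 .$$

By $(*)$, the parity $\pi$ vanishes on all pairs in $A\cup B$. By Lemma 8, some candidate $s't'$ minimises $W_f$ on $A\cup B$, and so

$$\lambda(s',t')-1+d_f(s',t')\ \le\ \lambda(s,t)-1+q\ =\ \omega^*<1.$$

This candidate survives step 3. Distances in $L$ are at most $d_f$, so step 4 records a value of at most $\omega^*$. $\square$

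Lemmas 4, 7 and 10 give our main result.

**Theorem 1** *Let $x$ be a planar point of the subtour polytope. A deterministic algorithm finds a most violated simple DP inequality, or shows that none is violated, in $O(n\log^3n)$ time. It returns the handle explicitly, and each domino as a triple $(i,s,t)$ with a choice of arc, from which that domino can be written out in $O(n\log n)$ time.*

**Proof.** Run the two phases and apply Lemma 4 to the circuit found. The symmetric difference of the chosen arcs takes one scan of each face, so $H$ is obtained in linear time. A domino is recovered by one Dijkstra call in $D-E(f(i))$. $\square$

Writing out every domino separately could take longer than the separation itself. This is not needed in order to obtain the coefficients of the positive variables.

**Corollary 1** *Under the assumptions of Theorem 1, the coefficients on $E^*$ of a most violated simple DP inequality can also be computed in $O(n\log^3n)$ time.*

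**Proof.** By the proof of Lemma 4, it suffices to choose a shortest path for each chord of the output circuit and to count the chosen paths through each edge. At most one chord is not light, and we treat it directly. For the others, repeat the computation of Lemma 6 with an infinitesimal added to every edge, so that shortest walks are paths. Accumulating counts up the Dijkstra trees shows how often each boundary pair of each set $R$ in Proposition 1 is used.

The complement of a non-root piece is the union of its sibling and the complement of its parent. A non-leaf piece is the union of its children. Process the complements from the leaves upwards, and then the pieces from the root downwards. For each $R$ and each $a\in\partial R$, run Dijkstra's algorithm from $a$ on the two constituent dense distance graphs, and pass the counts on along its tree. All counts end on single edges, and the time is $O(\sum_P|Z(P)|^2\log^2n)$. $\square$

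### 4.3 Simple combs do not suffice

Fleischer, Letchford & Lodi [10] found a non-planar point that violates a simple DP inequality but no simple comb inequality. Letchford & Pearson [21] conjectured that no planar point behaves in this way. We now construct one.

**Theorem 2** *For $n=15$, there is a planar point of the subtour polytope that satisfies every simple comb inequality and violates a simple DP inequality.*

**Proof.** Take the vertices $0,1,\dots,7,1',\dots,7'$. For small $\varepsilon\ge0$, let $x$ have the following positive values.

| Value | Edges |
|---|---|
| $1$ | $22',\ 33',\ 55',\ 66'$ |
| $\frac12$ | $01,\ 07,\ 17,\ 01',\ 07',\ 1'7'$ |
| $\frac12+\varepsilon$ | $14,\ 23,\ 45,\ 67,\ 1'2',\ 3'4',\ 4'7',\ 5'6'$ |
| $\frac12-\varepsilon$ | $12,\ 34,\ 47,\ 56,\ 1'4',\ 2'3',\ 4'5',\ 6'7'$ |

Call the edges in the first row *unit* edges and the others *half* edges. The degree equations hold. To embed the support graph, draw the circuit $0,1,\dots,7$ with the triangle $1,4,7$ inside it. Draw its mirror image sharing the vertex 0, and join the two by the unit edges.

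We use the dual of this graph, without triangulating. The unit edges $22',33',55',66'$ become a path $v_0v_1v_2v_3v_4$. The other dual vertices are the faces $g=1234$, $h=4567$, $p=017$ and $o=147$, and their mirror images. The half edges join:

- $g$ to $v_0,v_1,v_2,o$, with $\varepsilon$ carrying the signs $-,+,-,+$;
- $h$ to $v_2,v_3,v_4,o$, with the signs $+,-,+,-$;
- $p$ to $v_0,v_4,o$, with value $\frac12$.

The same holds for $g',h',p'$, with $o'$ in place of $o$ and the signs reversed. Call $g,h,p,g',h',p'$ the *hubs*. Each half edge meets exactly one hub, and no unit edge meets any.

*The SECs hold.* Every dual circuit has a positive even number of half edges, and if it has only two it also has a unit edge. At $\varepsilon=0$ its weight is therefore an integer that is at least 2. The circuits of weight 2 are the dual faces and the quadrilaterals $g\,v_j\,g'\,v_k$ and $h\,v_j\,h'\,v_k$. All of these have weight 2 for every $\varepsilon$. So $x$ lies in the subtour polytope for small $\varepsilon$.

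Call $S$ *tight* if $x(\delta(S))=2$ at $\varepsilon=0$. The list above shows that tight sets keep cut value 2 as $\varepsilon$ varies, and that their sizes are $1,2,4,11,13$ or $14$.

*A simple DP inequality is violated.* Take $H=\{1,\dots,7\}$, the four unit edges as dominoes, and a fifth domino $(0,B)$ with $B=\{1,4,5,6,7,5',6'\}$. Then $F\cap E^*=\emptyset$, and the first four dominoes have weight 0. The support edges between $B$ and $\bar B$ are $12$, $34$, $4'5'$ and $6'7'$. Hence $\omega=1-4\varepsilon$.

*No simple comb inequality is violated.* There are finitely many simple combs, and those with $\omega>1$ at $\varepsilon=0$ remain satisfied for small $\varepsilon$. Consider one with $\omega\le1$ at $\varepsilon=0$. At that point its dominoes have weight $0$, $\frac12$ or $1$. We show that $\omega\ge1$ for all small $\varepsilon$.

If a domino $(i,B)$ has weight at most $\frac12$ at $\varepsilon=0$, then some $S\in\{B,\bar B\}$ is tight, and $w(i,B)=1-x(E(\{i\}:S))$ for every $\varepsilon$. If the weight is $\frac12$, a single half edge joins $i$ to $S$ in the support. If it is 0, both $B$ and $\bar B$ are tight. Their sizes sum to 14, so one is a singleton, joined to $i$ by a unit edge. This singleton is $B$, since there are at least three disjoint teeth. In either case the domino has an associated support edge $e$ with $w(i,B)=1-x_e$. Moreover, in the dual, $E(\{i\}:B)$ has the ends of $e$ as its odd-degree vertices.

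Suppose first that all the dominoes are of this kind. In the dual, take an even copy of each $e\in F\cap E^*$, of weight $x_e$, and an odd copy of each associated edge $e$, of weight $1-x_e$. All degrees are even, so there is an odd circuit whose weight is at most $\omega$. Since this weight is at most 1 at $\varepsilon=0$, there are two possibilities.

- The circuit consists of an even and an odd copy of one edge. It then has weight 1.
- The circuit consists of two half edges $uv_j$ and $uv_k$ at a hub $u$, and the odd copies of the unit edges from $v_j$ to $v_k$. If $k-j$ is odd, the two half edges have the same label and their $x$-values sum to 1. If $k-j$ is even, they have different labels and equal $x$-values. Either way the circuit has weight 1.

So $\omega\ge1$ for all small $\varepsilon$ in this case.

Suppose instead that some domino $(i,B)$ has weight 1 at $\varepsilon=0$. Then $F\cap E^*=\emptyset$, and the other teeth are a positive even number of unit edges. Together with $E(\{i\}:B)$ they form a cut of the support graph. In the dual, their odd-degree vertices therefore lie on the face of $i$. A dual face contains at most two of the $v_j$, and when it contains two they are consecutive unless $i=0$. Hence $i=0$, all four unit edges are teeth, and the support edges from 0 to $B$ are either $01,07$ or $01',07'$.

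In the first case, disjointness of the teeth forces $\{1,7\}\subseteq B\subseteq\{1,4,7,4'\}$. For $B=\{1,7\}$, the support edges from $B$ to $\bar B$ are $12,14,47,67$. For $B=\{1,4,7\}$, they are $12,34,45,67$. Both sets have weight 2 for every $\varepsilon$, and adding $4'$ to $B$ adds a further 2. The second case is the mirror image. Thus $\omega\ge w(i,B)\ge1$.

Any sufficiently small $\varepsilon>0$ now gives the required point. $\square$

## 5 Conclusions

At planar points of the subtour polytope, the simple DP inequalities can be separated deterministically in near-linear time, and they cut off strictly more points than the simple comb inequalities. Table 1 compares the running times.

| Task | Letchford & Pearson [21] | This paper |
|---|---|---|
| Phase 1 | $O(n^2)$ | $O(n\log^3n)$ |
| Phase 2, light dominoes only | $O(n^{3/2}\log n)$ | $O(n\log^3n)$ |
| Phase 2, all simple dominoes | $O(n^2\log n)$ | $O(n\log^3n)$ |
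| Complete separation | $O(n^2\log n)$ | $O(n\log^3n)$ |

Table 1: Simple DP separation at planar points of the subtour polytope.

The improvement is asymptotic. We have not implemented the algorithm, and that of [21] is considerably simpler.

It would be useful to remove some of the logarithmic factors, or to avoid dense distance graphs altogether. It is also natural to ask which non-simple dominoes can be admitted in near-linear time. Our method depends on both ends of each chord lying on one face, since this is the source of the inequalities (6).

## References

[1] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor & R. Wilber (1987) Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2, 195–208.

[2] G. Borradaile, D. Eppstein, A. Nayyeri & C. Wulff-Nilsen (2016) All-pairs minimum cuts in near-linear time for surface-embedded graphs. In *Proceedings of SoCG 2016*. arXiv:1411.7055.

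[3] G. Borradaile, P. Sankowski & C. Wulff-Nilsen (2015) Min $st$-cut oracle for planar graphs with near-linear preprocessing time. *ACM Trans. Algorithms*, 11(3). Theorem numbers refer to arXiv:1003.1320.

[4] S. Boyd, S. Cockburn & D. Vella (2007) On the domino-parity inequalities for the STSP. *Math. Program.*, 110, 501–519.

[5] P. Charalampopoulos, S. Mozes & B. Tebeka (2019) Exact distance oracles for planar graphs with failing vertices. In *Proceedings of SODA 2019*. arXiv:1807.05968.

[6] W. Cook, D.G. Espinoza & M. Goycoolea (2007) Computing with domino-parity inequalities for the traveling salesman problem (TSP). *INFORMS J. Comput.*, 19, 356–365.

[7] G.B. Dantzig, D.R. Fulkerson & S.M. Johnson (1954) Solution of a large-scale traveling salesman problem. *Oper. Res.*, 2, 393–410.

[8] J. Fakcharoenphol & S. Rao (2006) Planar graphs, negative weight edges, shortest paths, and near linear time. *J. Comput. System Sci.*, 72, 868–889.

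[9] Y. Finet & V. Drouin-Touchette (2026) Separating comb inequalities is NP-hard. arXiv:2610.09065.

[10] L. Fleischer, A.N. Letchford & A. Lodi (2006) Polynomial-time separation of a superclass of simple comb inequalities. *Math. Oper. Res.*, 31, 696–713.

[11] L. Fleischer & É. Tardos (1999) Separating maximally violated comb inequalities in planar graphs. *Math. Oper. Res.*, 24, 130–148.

[12] M. Grötschel & M.W. Padberg (1979) On the symmetric travelling salesman problem I: inequalities. *Math. Program.*, 16, 265–280.

[13] J.D. Horton (1987) A polynomial-time algorithm to find the shortest cycle basis of a graph. *SIAM J. Comput.*, 16, 358–366.

[14] K. Kalmanson (1975) Edgeconvex circuits and the traveling salesman problem. *Canad. J. Math.*, 27, 1000–1010.

[15] H. Kaplan, S. Mozes, Y. Nussbaum & M. Sharir (2017) Submatrix maximum queries in Monge matrices and partial Monge matrices, and their applications. *ACM Trans. Algorithms*, 13(2).

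[16] P.N. Klein, S. Mozes & C. Sommer (2013) Structured recursive separator decompositions for planar graphs in linear time. In *Proceedings of STOC 2013*.

[17] J. Łącki, Y. Nussbaum, P. Sankowski & C. Wulff-Nilsen (2012) Single source – all sinks max flows in planar digraphs. In *Proceedings of FOCS 2012*.

[18] J. Łącki & P. Sankowski (2011) Min-cuts and shortest cycles in planar graphs in $O(n\log\log n)$ time. In *Proceedings of ESA 2011*. arXiv:1104.4890.

[19] A.N. Letchford (2000) Separating a superclass of comb inequalities in planar graphs. *Math. Oper. Res.*, 25, 443–454.

[20] A.N. Letchford & A. Lodi (2002) Polynomial-time separation of simple comb inequalities. In *Integer Programming and Combinatorial Optimization 9*. Lecture Notes in Computer Science vol. 2337. Berlin: Springer.

[21] A.N. Letchford & N.A. Pearson (2008) Exploiting planarity in separation routines for the symmetric traveling salesman problem. *Discrete Optim.*, 5, 220–230.

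[22] R.J. Lipton & R.E. Tarjan (1979) A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 36, 177–189.

[23] M.W. Padberg & M.R. Rao (1982) Odd minimum cut-sets and $b$-matchings. *Math. Oper. Res.*, 7, 67–80.

[24] M. Thorup (2004) Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM*, 51, 993–1024.
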